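# Random Features Model with $\ell_1$ Regularization up to Subexponential Width: Precise Learning Curves Beyond the Kernel Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic learning curves of the LASSO on $m$ random neurons, trained on $n$ samples of a multi-index target in dimension $d$. The width ranges from just above the sample size to subexponential in the dimension: $L=\log(m/n)$ diverges and is $o(d)$. The degree $k$ component of the target is learned at $n\asymp d^k/L^{k-1}$, whereas ridge regression needs order $d^k$ samples at every width. The limiting predictor, both errors, and the locations of the selected neurons are obtained from one finite dimensional Euclidean projection, whose constraint is a Chebyshev-type extremal problem. For single-index targets this gives a sharp threshold with an explicit constant. The proof uses neither a Gaussian surrogate nor a sparsity assumption, and covers the ReLU and tanh activations.

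## 1 Introduction

An $\ell_1$ penalty on the output layer of a random features (RF) model selects a subnetwork of a random network. Bosch, Panahi, Özcelikkale and Dubhashi [1] computed the learning curves of this procedure when $n,m,d$ are proportional, under a sparsity condition. In that regime the features can be replaced by linear features plus Gaussian noise. At infinite width, the same penalty defines a convex neural network, which adapts to low dimensional structure in a way that rotation invariant kernels cannot [2]. It is natural to ask what happens between these extremes. How much width does selection need in order to outperform a kernel, and what exactly does it learn?

**Contributions:** We answer this question for $n\ll m\le e^{o(d)}$, with the penalty on its natural scale. We identify the $L^2$ limit of the LASSO predictor and the limits of its training and generalization errors. At polynomial width, the LASSO learns degree $k$ with a factor of order $(\log d)^{k-1}$ fewer samples than a kernel. At width $\exp(d^b)$ the sample exponent is $k-b(k-1)$, which moves from $k$ towards $1$ as $b$ goes from $0$ to $1$.

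The proof has three parts: a construction of nearly optimal subnetworks, a delocalization theorem for nearly optimal coefficients, and a Gordon-type inequality with the sharp constant for these non-Gaussian features.

## 2 Related Works

Exact RF asymptotics with convex regularization combine Gaussian comparison [3, 4] with universality [5, 6]. The $\ell_1$ penalty is treated in [1] for regression and in [7] for classification. These results concern proportional dimensions. For ridge regression, polynomial scalings are understood [8, 9], and degree $k$ requires $n\gtrsim d^k$. Wen et al. [10] treat general losses with a ridge penalty at $n\asymp m\asymp d^2$. Celentano, Misiakiewicz and Montanari [11] show that polynomial width approximates the infinite width $\ell_p$ problem for $p>1$, and that the case $p=1$ is NP-hard. Upper bounds for sparse RF expansions appear in [12]. We are not aware of earlier exact learning curves for the RF LASSO with $m/n\to\infty$.

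The closest work for linear models is that of Wang, Donhauser and Yang [13], which builds on [14]. They show that basis pursuit with independent Gaussian features fits unit noise at $\ell_1$ cost about $\sqrt{n/(2\log(m/n))}$, with vanishing prediction error. The same scale appears here. The new effect is that a neuron can also be selected for its alignment with the target, and the two kinds of selection compete.

Our proofs borrow Maurey's empirical method [15], second order concentration [16], and the greedy step in Blackwell's approachability theorem [17].

## 3 Random Features Model

Let $z$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $\xi$ denote its first $r$ coordinates, with $r$ fixed. We observe $n$ independent copies of $(z,y)$, where
$$y=g(\xi)+\epsilon .$$
The estimator is rotation equivariant, so this choice of coordinates is no restriction. We write $\mathbb E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the sample average and its inner product and norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of a fresh sample.

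The weights $W=(w_1,\dots,w_m)$ are independent, uniform on the unit sphere, and independent of the data. Put $\sigma_w(z)=\sigma(w\cdot z)$ and $f_\theta=\sum_j\theta_j\sigma_{w_j}$. Define
$$L=\log\frac mn,\qquad a=\sqrt{\frac{2L}d},\qquad R=\sqrt{\frac n{2L}} .$$
For fixed $\lambda>0$, the objective is
$$F(\theta)=\frac12\|y-f_\theta\|_n^2+\frac\lambda R\|\theta\|_1 .$$
Throughout, $\hat\theta$ is any random vector with $F(\hat\theta)\le\min F+o_P(1)$. Its errors are $\mathcal E_{train}=\|y-f_{\hat\theta}\|_n^2$ and $\mathcal E_{gen}=\|y-f_{\hat\theta}\|^2$.

Let $g=\sum_\alpha g_\alpha h_\alpha$ be the expansion of $g$ in orthonormal Hermite polynomials on $\mathbb R^r$. Let $\sigma_j$ be the Hermite coefficients of $\sigma$, and $\sigma_{j,d}$ its coefficients in the orthonormal polynomials of $w\cdot z$. The *rescaled overlap* $x_j\in\mathbb R^r$ of neuron $j$ is the vector of the first $r$ coordinates of $w_j/a$.

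## 4 Main Results

### 4.1 Overview of Main Results

Suppose that $d^\ell\ll n\ll d^{\ell+1}$ and $n(2L)^{k-1}/d^k\to\kappa^2$. Define
$$\mathcal I=\{\alpha:|\alpha|<k,\ \sigma_{|\alpha|}\ne0\},\qquad \mathcal J=\{\alpha:|\alpha|=k\},$$
$$\sigma_*^2=\sum_{j>\ell}\sigma_j^2,\qquad s_0^2=\mathbb E\epsilon^2+\sum_{\alpha\notin\mathcal I\cup\mathcal J}g_\alpha^2 .$$
Let $\mathbb B$ be the unit ball of $\mathbb R^r$, and put $p_\alpha(x)=\sqrt{|\alpha|!/\alpha!}\,x^\alpha$ and $\nu(x)=\sqrt{(1-|x|^2)_+}$. For $(v,\tau)\in\mathbb R^{\mathcal J}\times\mathbb R$, define the norm
$$\mathcal N(v,\tau)=\min_{q\in\mathrm{span}\{p_\alpha:\alpha\in\mathcal I\}}\ \max_{x\in\mathbb B}\Big\{\Big|\kappa\sigma_k\sum_{\alpha\in\mathcal J}v_\alpha p_\alpha(x)+q(x)\Big|+\sigma_*\sqrt{|v|^2+\tau^2}\,\nu(x)\Big\}.\tag{1}$$
The limiting problem is
$$P=\max_{\mathcal N(v,\tau)\le\lambda}\Big\{v\cdot g_{\mathcal J}+\tau s_0-\frac{|v|^2+\tau^2}2\Big\}.\tag{2}$$
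Its solution $(\hat v,\hat\tau)$ is the Euclidean projection of $(g_{\mathcal J},s_0)$ onto $\{\mathcal N\le\lambda\}$. Let $t=|(\hat v,\hat\tau)|$, which is positive when $s_0>0$.

**Theorem 1 (informal statement).** *The LASSO learns the components in $\mathcal I$ exactly, learns those in $\mathcal J$ up to the error $s_0\hat v/\hat\tau$, and learns nothing else. In particular,*
$$\mathcal E_{train}\approx t^2,\qquad \mathcal E_{gen}\approx s_0^2\big(1+|\hat v|^2/\hat\tau^2\big).$$

**Discussion of Main Result:** The following picture explains (1). A neuron has rescaled overlap near $x$ with probability about $e^{-L|x|^2}$. Its high degree part has chance correlation $\sigma_*u/R$ with a unit residual with probability about $e^{-Lu^2}$. Roughly $n$ of the $ne^L$ neurons are needed, so the available pairs satisfy $|x|^2+u^2\le1$. Hence $\nu(x)$ measures how much a neuron at $x$ can still memorize. The degree $j$ signal is amplified by $Ra^j$, which diverges for $j<k$. The lower moments of the overlaps must therefore cancel, and $q$ is the multiplier of that constraint.

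By contrast, ridge regression at any width has
$$\mathcal E_{gen}\ge\mathbb E\epsilon^2+\sum_{|\alpha|>\ell}g_\alpha^2-o_P(1).$$
This follows from a standard dimension argument. The ridge predictor lies in a random space of dimension at most $n$ with rotation invariant law. By Schur's lemma, the degree $j$ part of that space captures on average a fraction $O(n/d^j)$ of a fixed degree $j$ harmonic. Since $\ell<k$, ridge regression learns nothing of degree $k$ at our sample size.

### 4.2 Assumptions

- **A1** We have $L\to\infty$ and $L/d\to0$. For a fixed $k\ge2$, $Ra^{k-1}\to\infty$ and $Ra^k\to\kappa\in[0,\infty)$.
- **A2** For a fixed $\ell\ge1$, $n/d^\ell\to\infty$ and $n/d^{\ell+1}\to0$.
- **A3** The activation is Lipschitz and is not a polynomial. For each $j<k$, either $\sigma_j\ne0$, or $\sigma_{j,d}=0$ for all large $d$.
- **A4** The fixed function $g$ is square integrable for the Gaussian measure. The noise is independent of $z$ and has a fixed centered law with finite variance. Also, $s_0>0$.

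Note that $(Ra^j)^2=n(2L)^{j-1}/d^j$ and that $R\to\infty$. ReLU and tanh satisfy A3 for every $k$, because their vanishing coefficients vanish by parity. All results below assume A1–A4. "With high probability" (w.h.p.) means with probability tending to one.

### 4.3 Nearly Optimal Subnetworks

**Theorem 2.** *For every $\gamma>0$ there is $c>0$ such that w.h.p. some $\theta$ satisfies $F(\theta)\le P+\gamma$ and $\|\theta\|_2^2\le e^{-cL}$.*

#### 4.3.1 Proof Sketch of Theorem 2

Problem (2) is dual to a problem over measures of overlaps. At each overlap we tilt the law of the remaining coordinates of a neuron, one sample at a time. We stop before the density becomes too large to be realized by $m$ neurons. Appendix C gives the proof.

### 4.4 Delocalization

Call $\theta$ *$\delta$-delocalized* if fewer than $\delta R^2$ of its coordinates exceed $\delta/R$ in absolute value. Define
$$y_0=y-\sum_{\mathcal I\cup\mathcal J}g_\alpha h_\alpha(\xi),\qquad \Psi=\frac{\hat\tau}{s_0}y_0+\sum_{\mathcal J}\hat v_\alpha h_\alpha(\xi).$$

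**Theorem 3.** *We have $\|y-f_{\hat\theta}-\Psi\|_n\to0$ in probability. For every $\delta>0$, w.h.p. $\hat\theta$ is $\delta$-delocalized.*

#### 4.4.1 Proof Sketch of Theorem 3

Near optimality forces the $\ell_1$ mass onto $ne^{o(L)}$ neurons, so there are few candidate solutions. We then view the neurons as a random subset of a much larger pool. Given the rest of a solution, a block of large coefficients is almost uniquely determined in that pool. It is unlikely to lie in the subset. See Appendix D.

### 4.5 A Gordon-Type Inequality

Define the *capacity* of $\theta$ by $\mathsf c(\theta)=R^{-1}\sum_j|\theta_j|\nu(x_j)$.

**Theorem 4.** *We have $\|y-f_{\hat\theta}\|_n\ge\|y-f_{\hat\theta}\|-\sigma_*\mathsf c(\hat\theta)-o_P(1)$.*

#### 4.5.1 Proof Sketch of Theorem 4

Delocalized networks can memorize the sample, yet their metric entropy in population $L^2$ is a vanishing fraction of $n$. We can therefore take a union bound over a net of their population residuals, using a sharp deviation bound for each one. See Appendix E.

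### 4.6 Random Features and the Finite Dimensional Problem

Let $\hat Q$ be the polynomial inside the absolute value in (1), at $(\hat v,\hat\tau)$ and an optimal $q$. For $\varsigma=\pm1$ put
$$D(x,\varsigma)=\lambda-\varsigma\hat Q(x)-\sigma_*t\,\nu(x),$$
which is nonnegative on $\mathbb B$.

**Theorem 5.** *We have $\hat\tau>0$, and the following limits hold in probability.*

1. *$F(\hat\theta)\to P$, $\ \mathcal E_{train}\to t^2$, and $\ \mathcal E_{gen}\to s_0^2(1+|\hat v|^2/\hat\tau^2)$.*
2. *$\|f_{\hat\theta}-f_\infty\|\to0$, where*
$$f_\infty=\sum_{\mathcal I}g_\alpha h_\alpha(\xi)+\sum_{\mathcal J}\Big(g_\alpha-\frac{s_0\hat v_\alpha}{\hat\tau}\Big)h_\alpha(\xi).$$
3. *For every neighborhood $O$ of $\{(x,\varsigma):x\in\mathbb B,\ D(x,\varsigma)=0\}$,*
$$R^{-1}\sum_j|\hat\theta_j|\,\mathbf 1\{(x_j,\operatorname{sign}\hat\theta_j)\notin O\}\to0 .$$

The proof is in Appendix F. The same limits hold for the elastic net with any ridge weight at most $e^{o(L)}$, since Theorem 2 then makes its solution a near minimizer of $F$.

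## 5 Single-Index Targets

Let $r=1$ and $\sigma_kg_k\ne0$. For $u\in[0,1]$, let $\Gamma(u)$ be the largest $c$ for which some polynomial $Q=cx^k+\sum_{j\in\mathcal I}c_jx^j$ satisfies
$$|Q(x)|\le1-u\sqrt{1-x^2}\quad\text{on }[-1,1].$$
For $u=0$ this is an extremal problem of Chebyshev's kind. With $t'=|(v,\tau)|$, the constraint in (2) reads
$$\sigma_*t'\le\lambda,\qquad \kappa|\sigma_kv|\le\lambda\,\Gamma(\sigma_*t'/\lambda).\tag{3}$$

**Corollary 1.** *Put $S_0^2=s_0^2+g_k^2$ and $\kappa_c=\Gamma(1)\sigma_*S_0/|\sigma_kg_k|>0$.*

1. *If $\kappa\le\kappa_c$, then $\mathcal E_{gen}\to S_0^2$ for every $\lambda>0$, so nothing of degree $k$ is learned.*
2. *If $\kappa>\kappa_c$ and $\lambda\le\sigma_*S_0$, the limit of $\mathcal E_{gen}$ is strictly below $S_0^2$.*
3. *For each $\lambda$, the limit tends to $s_0^2$ as $\kappa\to\infty$.*

Learning thus begins at $n\sim\kappa_c^2d^k/(2L)^{k-1}$. We have $\Gamma(1)=1/2$ for $k=2$, and $\Gamma(1)=4/(3\sqrt3)$ for $k=3$.

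For ReLU and $k=2$, the whole curve is determined by
$$\Gamma(u)=\tfrac12\big(1+\sqrt{1-u}\big)^2,\qquad \sigma_2^2=\frac1{4\pi},\qquad \sigma_*^2=\frac{\pi-2}{4\pi},$$
and the threshold is
$$n\sim\frac{\pi-2}{8}\cdot\frac{S_0^2}{g_2^2}\cdot\frac{d^2}{\log(m/n)} .$$
These statements are derived in Appendix G.

## 6 Conclusion

Selection among random neurons learns features at a rate set by the logarithm of the overparameterization, and (2) gives the resulting learning curve. Our theorems do not cover exact interpolation ($\lambda=0$), the critical sample sizes $n\asymp d^\ell$, or fully exponential width. They also give no rate of convergence, which we expect to be slow at polynomial width.

## Appendix A: Standard Tools

Small parameters $\gamma,\delta,\eta$ are fixed before $d\to\infty$. Constants $C,c$ do not depend on them unless we say so.

**Spherical harmonics** (see [8]). Let $\Pi_j$ project onto the harmonics of degree $j$, a space of dimension $N_j\sim d^j/j!$. Its kernel is $N_jQ_j$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. For functions $A,B$ of one variable and a harmonic $Y$ of degree $j$,
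$$\mathbb E A(w\cdot z)B(w'\cdot z)=\sum_jA_{j,d}B_{j,d}Q_j(w\cdot w'),\qquad \langle\sigma_w,Y\rangle=\frac{\sigma_{j,d}}{\sqrt{N_j}}Y(\sqrt d\,w).\tag{4}$$
Laplace's formula states that $Q_j(q)=\mathbb E(q+i\sqrt{1-q^2}\,V)^j$, where $V$ is a coordinate of a uniform point of $S^{d-2}$. It gives
$$\sup_{j\ge M}|Q_j(q)|\le C_M\bar q^{\,M},\qquad \bar q:=|q|+d^{-1/2}.\tag{5}$$
Polynomials of degree at most $M$ satisfy $\|T\|_{L^4}\le C_M\|T\|$ [18].

The density of $\xi$ is proportional to $(1-|\xi|^2/d)_+^{(d-r-2)/2}$. It converges to the Gaussian density and is bounded by a constant multiple of it. Hence population and sample averages of a fixed Gaussian-integrable function of $(\xi,\epsilon)$ converge to its Gaussian mean. Also $\sigma_{j,d}\to\sigma_j$. The density $\pi$ of $x_j$ satisfies
$$\pi(x)\le CL^{r/2}e^{-L|x|^2}\ \text{ on }\mathbb R^r,\qquad \pi(x)\ge e^{-L|x|^2-o(L)}\ \text{ on }\mathbb B.\tag{6}$$

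**Concentration.** For Lipschitz $G$ on the unit sphere and $p\ge2$, the logarithmic Sobolev inequality gives [19]
$$\|G-\mathbb EG\|_{L^p}\le C\sqrt{p/d}\ \big\||\nabla_SG|\big\|_{L^p}.\tag{7}$$
Next, let $Z=\sup_X(\mathbb E_n-\mathbb E)X$ over a separable class. Suppose that $X-\mathbb EX\le B$ and $\operatorname{Var}X\le B$ for all $X$, and that $\mathbb EZ\le B$. Bousquet's inequality [20, Theorem 12.5] needs only this one-sided bound, and gives
$$\mathbb P(Z>\mathbb EZ+\gamma)\le e^{-c(B,\gamma)n}.\tag{8}$$
We also use the elementary inequality, valid for $b_j\ge0$,
$$\sum_j|\theta_j||X_j|\le\sum_j|\theta_j|b_j+\|\theta\|_2\Big(\sum_j(|X_j|-b_j)_+^2\Big)^{1/2}.\tag{9}$$

**Rounding and counting.** Round the coordinates of $\theta$ independently and without bias to adjacent points of $\Delta\mathbb Z$. The result $u$ satisfies
$$\mathbb E|u_j|=|\theta_j|,\qquad \mathbb E\|f_u-f_\theta\|^2\le C\Delta\|\theta\|_1.\tag{10}$$
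Since $n\gg d$, the sample covariance of $z$ is bounded w.h.p., and so $\sup_w\|\sigma_w\|_n\le C$. On this event (10) also holds for $\|\cdot\|_n$. Finally, for $p>0$ and $0<b_j\le1/2$, summing geometric series gives
$$\sum_{u\in\mathbb Z^m}p^{|\operatorname{supp}u|}\prod_jb_j^{|u_j|}\le\exp\Big(4p\sum_jb_j\Big).\tag{11}$$
Taking $p=1$ and $b_j=e^{-2L}$, at most $e^{2Ls+o(n)}$ vectors in $\mathbb Z^m$ have $\|u\|_1\le s$.

## Appendix B: Preliminary Lemmas

**Lemma 1.** *W.h.p., for all $\theta$,*
$$\|\theta\|_2+\|f_\theta\|\le C\big(\|f_\theta\|_n+\|\theta\|_1/R\big).$$
*The same holds, with $L$ and $R$ unchanged, for any number of neurons up to $ne^{3L}$.*

*Proof.* W.h.p. every inner product $q$ of two distinct weights has $\bar q\le C\sqrt{(L+\log d)/d}\le C\sqrt a$. For fixed $M>4k$ we have $R^2a^{M/2}\to0$. By (4) and (5), for $E=\{M\}$ or $E=\{j:j>M\}$,
$$\|\Pi_Ef_\theta\|^2=\|\theta\|_2^2\sum_{j\in E}\sigma_{j,d}^2+o(1)\|\theta\|_1^2/R^2.\tag{12}$$
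Choose such an $M$ with $\sigma_M\ne0$. Then $\|\theta\|_2+\|f_\theta\|\le C\|\Pi_{\le M}f_\theta\|+\|\theta\|_1/R$. By the $L^4$ bound, duality and Hölder's inequality,
$$\|\Pi_{\le M}f\|\le C\|f\|_{L^{4/3}}\le C(\mathbb E|f|)^{1/2}\|f\|^{1/2}.$$
Therefore
$$\|\theta\|_2+\|f_\theta\|\le C\big(\mathbb E|f_\theta|+\|\theta\|_1/R\big).\tag{13}$$

Condition on $W$ and fix $A\ge1$. Let $Z$ be the supremum of $(\mathbb E-\mathbb E_n)|f_\theta|$ over $\|\theta\|_1/R+\|f_\theta\|/A\le1$. On this set $\|\theta\|_2\le CA$. Symmetrization and contraction give $\mathbb EZ\le2\mathbb E\sup\sum_j\theta_jX_j$, where $X_j$ is a Rademacher average of $\sigma_{w_j}$ over the sample.

Each $X_j$ is sub-Gaussian with variance proxy $C/n$. Thus $\mathbb E(|X_j|-C_0/R)_+^2\le Ce^{-4L}/n$ for a large constant $C_0$. By (9), $\mathbb EZ\le2C_0+o(1)$, and by (8), $Z\le2C_0+1$ w.h.p. Insert this into (13) and take $A$ large enough to absorb the term $\|f_\theta\|/A$. ∎

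Since $F(\hat\theta)\le F(0)+o_P(1)$, there is a constant $K$ such that w.h.p. $\|f_{\hat\theta}\|_n\le K$ and
$$\hat\theta\in\Theta:=\{\theta:\|\theta\|_1\le KR,\ \|\theta\|_2\le K,\ \|f_\theta\|\le K\}.$$
The set $\Theta$ depends only on $W$.

Orthonormalize the $h_\alpha(\xi)$ in $L^2(z)$ in order of degree. The resulting polynomials $Y_\alpha$ converge coefficientwise to $h_\alpha$. Each is a harmonic of degree $|\alpha|$, because conditioning on $\xi$ does not increase the degree of a polynomial. If $w$ has rescaled overlap $x$, then (4) and $L\to\infty$ give
$$\langle\sigma_w,Y_\alpha\rangle=\sigma_{|\alpha|,d}\,a^{|\alpha|}p_{\alpha,d}(x),\qquad p_{\alpha,d}\to p_\alpha\ \text{ coefficientwise}.\tag{14}$$

**Lemma 2.** *Let $\bar D(\theta)=R^{-1}\sum_j|\theta_j|D(x_j,\operatorname{sign}\theta_j)$. Uniformly on $\Theta$,*
$$\langle y_0,f_\theta\rangle=o_P(1),\qquad \bar D(\theta)\ge-o_P(1),$$
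$$\lambda\|\theta\|_1/R=\langle\Psi,f_\theta\rangle+\sigma_*t\,\mathsf c(\theta)+\bar D(\theta)+o_P(1).$$

*Proof.* For fixed $\eta>0$ and $b\ge0$, (6) gives $\mathbb E\sum_{|x_j|>1+\eta}|x_j|^{2b}\le ne^{-\eta L}=o(R^2)$. By Cauchy–Schwarz,
$$\sup_{\theta\in\Theta}\sum_{|x_j|>1+\eta}|\theta_j||x_j|^b=o_P(R).\tag{15}$$
The function $D$ is continuous, has polynomial growth, and is nonnegative on $\mathbb B$. This proves the bound on $\bar D$.

Put $M_\alpha=R^{-1}\sum_j\theta_jp_\alpha(x_j)$. By (14) and (15),
$$\langle f_\theta,Y_\alpha\rangle=\sigma_{|\alpha|,d}\,Ra^{|\alpha|}\big(M_\alpha+o_P(1)\big).$$
The left side is bounded by $K$. By A1 and A3, we obtain:

- $M_\alpha=o_P(1)$ for $\alpha\in\mathcal I$;
- $\langle f_\theta,h_\alpha\rangle=\kappa\sigma_kM_\alpha+o_P(1)$ for $\alpha\in\mathcal J$;
- $\langle f_\theta,h_\alpha\rangle=o_P(1)$ for every other fixed $\alpha$.

Truncating the Hermite series of $g$ gives $\langle y_0,f_\theta\rangle=o_P(1)$. It follows that $\langle\Psi,f_\theta\rangle=R^{-1}\sum_j\theta_j\hat Q(x_j)+o_P(1)$, which is the last claim. ∎

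**Lemma 3.** *Fix $B>0$ and $\eta\in(0,1)$. For a function $\varphi(z,\epsilon)$ with $|\varphi|\le B$ and $\|\varphi\|\le1$, put*
$$\Xi_j=\frac R{\sigma_*}(\mathbb E_n-\mathbb E)\big[\varphi\,\Pi_{>\ell}\sigma_{w_j}\big].$$
*For $W$ in an event of high probability, the following hold conditionally on $W$, uniformly in $\varphi$.*

*(a) $\mathbb E\sum_j(|\Xi_j|-\nu(x_j)-\eta)_+^2=o(R^2)$.*

*(b) $\mathbb E\,\#\{j:|\Xi_j|\ge\nu(x_j)-\eta\}=o(me^{-L+3\eta L})$. Here $m$ may be replaced by any $m'\in[m,ne^{3L}]$, with $L$ unchanged.*

*(c) $\mathbb E\sup_\Theta\big|(\mathbb E_n-\mathbb E)[\varphi f_\theta]-\sigma_*R^{-1}\sum_j\theta_j\Xi_j\big|=o(1)$.*

*Proof.* Constants may depend on $B$ and $\eta$. Put $\gamma=\eta^2/3$ and $X_j=\varphi\,\Pi_{>\ell}\sigma_{w_j}$.

The functions $(\Pi_{>\ell}\sigma_{w_j})^2$ have means $\sigma_*^2+o(1)$ and bounded variances. By (5), their pairwise covariances are uniformly $o(1)$. An average of $N$ of them therefore has covariance at most $C(1/N+o(1))^{1/2}$ with $\varphi^2$. Hence $\mathbb EX_j^2\le\sigma_*^2(1+\gamma/8)$ for all but $O(1)$ indices. The exceptional indices are harmless, since always $\mathbb E\Xi_j^2\le CR^2/n$.

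We have $|X_j|\le C(1+|w_j\cdot z|)^\ell$, $|w_j\cdot z|\le\sqrt d$ and $R^2\gg d^{\ell-1}$. So $|X_j|/R\le o(1)(1+|w_j\cdot z|^2)$. For $\beta=O(1/R)$, Taylor's formula then gives
$$\log\mathbb Ee^{\beta(X_j-\mathbb EX_j)}\le\beta^2\,\mathbb EX_j^2/2+O(R^{-3}).$$
Take $\beta=\pm u/(\sigma_*R)$ and use $n=2LR^2$. For nonexceptional $j$ and $0\le u\le2$,
$$\mathbb Ee^{2Lu(|\Xi_j|-u)}\le2e^{-L(u^2-\gamma)}.$$
The left side bounds $\mathbb P(|\Xi_j|\ge u)$, and also bounds $\mathbb E(|\Xi_j|-u)_+^2$ when $Lu\ge1$.

By (6) and Markov's inequality, w.h.p. $\sum_je^{-L\nu(x_j)^2}\le me^{-L}L^r$. Taking $u=\nu(x_j)+\eta$ proves (a), and taking $u=(\nu(x_j)-\eta)_+$ proves (b).

The difference in (c) equals $(\mathbb E_n-\mathbb E)[\varphi\,\Pi_{\le\ell}f_\theta]$. Expanding in an orthonormal basis bounds its expected supremum by $C\sqrt{d^\ell/n}\to0$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Duality

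Call a finite positive measure $\mu$ on $\mathbb B\times\{\pm1\}$ *feasible* if $\int\varsigma p_\alpha\,d\mu=0$ for all $\alpha\in\mathcal I$. Define
$$b_\alpha(\mu)=\kappa\sigma_k\int\varsigma p_\alpha\,d\mu\quad(\alpha\in\mathcal J),\qquad S(\mu)^2=s_0^2+|g_{\mathcal J}-b(\mu)|^2,$$
$$\mathcal P(\mu)=\frac12\Big(S(\mu)-\sigma_*\int\nu\,d\mu\Big)_+^2+\lambda\int d\mu.$$

**Lemma 4.** *There are feasible measures with $\mathcal P(\mu)$ arbitrarily close to $P$.*

*Proof.* Write $V=(v,\tau)$ and $G=(g_{\mathcal J},s_0)$. Then $\mathcal P(\mu)$ is the maximum over $V$ of
$$V\cdot G-\frac{|V|^2}2+\int\Big(\lambda-\varsigma\kappa\sigma_k\sum_{\mathcal J}v_\alpha p_\alpha-\sigma_*|V|\nu\Big)d\mu.$$
This is concave in $V$ and affine in $\mu$. Restrict to $|V|\le2|G|$, and exchange $\inf_\mu$ and $\max_V$ by the minimax theorem.

A second application, with multiplier $q$, shows that the minimum of the integral over feasible probability measures is $\lambda-\mathcal N(V)$. Its infimum over all feasible measures is thus $0$ if $\mathcal N(V)\le\lambda$, and $-\infty$ otherwise. So the restricted value is $P\le|G|^2/2$. If the restriction on $V$ is active for some $\mu$, the restricted maximum is at least $2|G|^2$. It is therefore inactive for nearly optimal $\mu$. ∎

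### C.2 Tilting the Neurons with a Given Overlap

Write $w(x,\omega)=(ax,\sqrt{1-a^2|x|^2}\,\omega)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{d-r}$. Write $z=(\xi,\vartheta\zeta)$, where $\vartheta^2=(d-|\xi|^2)/(d-r)$. Then $\zeta$ is uniform on the sphere of radius $\sqrt{d-r}$ and is independent of $\xi$. In this subsection, integrals and the projections $\Pi$ act on $\omega$.

Let $\psi(\xi,\epsilon)$ be bounded, with $\mathbb E\psi^2\le1$. Let $\chi=\chi_d$ be uniformly bounded functions on $\mathbb R$. Under the law of $\omega\cdot\zeta$, assume that $\chi$ is orthogonal to polynomials of degree at most $\ell$, that $\mathbb E\chi^2\le1$, and that $\mathbb E\chi\sigma\to\sigma_\chi$.

**Lemma 5.** *Fix $\eta>0$. For $x\in\mathbb B$ and $|u|\le1$ there is a data dependent function $\tilde\rho(\omega)$ such that, uniformly in $x$ and $u$:*

*(a) $\mathbb E\int\tilde\rho^2\le3e^{(u^2+\eta)L}$;*

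*(b) $\mathbb E(\int|\tilde\rho|-1)_+\to0$;*

*(c) $\mathbb E\big\|R\int(\tilde\rho-1)\sigma_{w(x,\omega)}\,d\omega-u\sigma_\chi\psi\big\|_n^2\to0$.*

*Proof.* Constants may depend on $\eta,\psi,\chi$. Put $\beta=u/R$, $\psi_i=\psi(\xi_i,\epsilon_i)$, $\chi_i=\chi(\omega\cdot\zeta_i)$, and
$$\rho_j(\omega)=\prod_{i\le j}(1+\beta\psi_i\chi_i).$$
For each $\omega$ this is a positive martingale. Let $J(\omega)$ be the first index at which it exceeds $e^{(u^2+\eta)L}$. Define
$$\hat\rho_j=\rho_{j-1}\mathbf 1\{J\ge j\},\qquad \rho=\rho_{J\wedge n}=1+\beta\sum_j\hat\rho_j\psi_j\chi_j,\qquad \tilde\rho=1+\Pi_{>\ell}\rho.$$
Since $\rho\le2e^{(u^2+\eta)L}$ and $\mathbb E\rho=1$, (a) follows.

*Step 1: two estimates.* Under the law with density $\rho_n(\omega)$, the increments of $\log\rho_j$ are i.i.d. and $O(1/R)$. Their mean lies in $[0,\beta^2/2+O(R^{-3})]$, and $n\beta^2/2=u^2L$. By Hoeffding's maximal inequality, $\{J\le n\}$ has probability at most $e^{-cL}$ under this law. Thus
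$$\mathbb E\hat\rho_j\ge1-e^{-cL},\qquad \mathbb E|\rho-\rho_n|\le2e^{-cL}.\tag{16}$$
Let a prime denote evaluation at $\omega'$. Put $q=\omega\cdot\omega'$ and $k_\chi(q)=\mathbb E\psi_i^2\chi_i\chi_i'$. By (5), $|k_\chi(q)|\le C\bar q^{\,\ell+1}$. Since $\ell\ge1$,
$$\mathbb E\rho_j\rho_j'=(1+\beta^2k_\chi(q))^j\le\mathsf E(q):=e^{CL\bar q^2}.$$
The variable $q$ is sub-Gaussian at scale $d^{-1/2}$, and $L=o(d)$. So for fixed $b\ge0$,
$$\iint\mathsf E=1+o(1),\qquad \iint\mathsf E\,\bar q^{\,b}=O(d^{-b/2}).\tag{17}$$

*Step 2: proof of (b).* We have $\int|\tilde\rho|\le1+2\|\Pi_{\le\ell}(\rho-1)\|_{L^2}$. For $b\le\ell$, orthogonality of martingale increments gives
$$\mathbb E\|\Pi_b(\rho-1)\|_{L^2}^2=\beta^2\sum_j\iint\mathbb E[\hat\rho_j\hat\rho_j']\,k_\chi N_bQ_b\le CLd^{(b-\ell-1)/2}.$$
This proves (b) when $L\le d^{1/4}$.

When $L>d^{1/4}$, (16) gives $\mathbb E\|\Pi_{\le\ell}(\rho-\rho_n)\|_{L^2}\le Cd^{\ell/2}e^{-cL}\to0$, so it suffices to treat $\rho_n$. With $A(q)=(1+\beta^2k_\chi(q))^n$, and using $\iint k_\chi Q_b=0$,
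$$\mathbb E\|\Pi_b(\rho_n-1)\|_{L^2}^2=N_b\iint(A-1-n\beta^2k_\chi)Q_b\le CL^2d^{b/2-\ell-1}.$$
This tends to zero except possibly when $b=\ell=1$. In that case $Q_1(q)=q$, so only the odd part of $A$ contributes. The odd part of $k_\chi$ starts in degree three, so $|A(q)-A(-q)|\le CL\bar q^3\mathsf E(q)$. The bound becomes $CL/d\to0$.

*Step 3: off-diagonal terms in (c).* Let $\tilde\sigma_i=\Pi_{>\ell}[\omega\mapsto\sigma(w(x,\omega)\cdot z_i)]$. Given $\xi_i$, this is a function of $\omega\cdot\zeta_i$. Since $\sigma$ is Lipschitz, it is bounded by $C(1+|\omega\cdot\zeta_i|)^\ell$. At $z_i$, the first term in (c) equals
$$R\int\rho\,\tilde\sigma_i=\sum_jH_{ji},\qquad H_{ji}=u\psi_j\int\hat\rho_j\chi_j\tilde\sigma_i.$$
For fixed $i$, the terms with $j\ne i$ are orthogonal, as one sees by integrating over $\zeta_j$ for the larger of two indices $j$. Put $K_j=n^{-1}\sum_{i\ne j}\tilde\sigma_i\tilde\sigma_i'$. Then
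$$\frac1n\sum_i\mathbb E\Big(\sum_{j\ne i}H_{ji}\Big)^2\le\sum_j\iint|k_\chi|\ \mathbb E\big[\rho_{j-1}\rho_{j-1}'|K_j|\big].\tag{18}$$
Under the law with density proportional to $\rho_{j-1}\rho_{j-1}'$, the samples are independent and each $\tilde\sigma_i\tilde\sigma_i'$ has bounded variance.

To bound its mean, expand $(1+\beta\psi_i\chi_i)(1+\beta\psi_i\chi_i')$. In the terms of order zero and one in $\beta$, at least one of $\tilde\sigma_i,\tilde\sigma_i'$ is not multiplied by its own $\chi$. By (4) and (5), those terms are $O(\bar q^{\,\ell+1})$. The remaining term is $O(L/n)$. So (18) is at most
$$Cn\iint\mathsf E\,\bar q^{\,\ell+1}\Big(\bar q^{\,\ell+1}+\frac Ln+\frac1{\sqrt n}\Big)\le C\Big(\frac n{d^{\ell+1}}+\frac Ld+\sqrt{\frac n{d^{\ell+1}}}\Big)\to0.$$

*Step 4: the diagonal term.* Let $M_i=\mathbb E[\chi_i\tilde\sigma_i\mid\xi_i]$. It is bounded, and it tends to $\sigma_\chi$ in probability because $\sigma$ is Lipschitz and $\chi$ is orthogonal to low degrees. The function $\hat\rho_i$ is independent of sample $i$. By (5) and (17),
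$$\mathbb E\Big(\int\hat\rho_i(\chi_i\tilde\sigma_i-M_i)\Big)^2\le C\iint\mathsf E\,\bar q\to0.$$
By (16) and (17), $\int\hat\rho_i\to1$ in mean square. Thus $H_{ii}-u\sigma_\chi\psi_i\to0$ in mean square, uniformly in $i$. This proves (c). ∎

### C.3 Realization by $m$ Neurons

By Lemma 4, take a feasible $\mu_0$ with $\mathcal P(\mu_0)\le P+\gamma/2$. Put $S=S(\mu_0)$ and $\mathsf c_0=\int\nu\,d\mu_0$, and let
$$f_0=\sum_{\mathcal I}g_\alpha h_\alpha+\sum_{\mathcal J}b_\alpha(\mu_0)h_\alpha,\qquad u_0=\min\{1,S/(\sigma_*\mathsf c_0)\},$$
with $u_0=1$ if $\mathsf c_0=0$. Then $\|y-f_0\|\to S$. Write $o_\eta(1)$ for errors that vanish when $d\to\infty$ and then $\eta\to0$. We make three choices.

1. By clipping and rescaling, choose $\psi$ within $\eta$ of $(y-f_0)/S$ in $L^2$.
2. Choose $\chi$ with $|\sigma_\chi-\sigma_*|\le\eta$. To do so, clip the Hermite tail of $\sigma$ beyond degree $\ell$ at a high level. Restore orthogonality by subtracting a small polynomial times $\mathbf 1_{[-1,1]}$, and normalize.
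3. Shrink and mollify $\mu_0$ to a measure $\mu$ with bounded density $\varrho(x,\varsigma)$, supported in $|x|^2\le1-2\eta$. Do this so that $\mu\to\mu_0$ weakly as $\eta\to0$.

Next, add to $\varrho(\cdot,1)$ and $\varrho(\cdot,-1)$ the positive and negative parts of a polynomial in $\mathrm{span}\{p_\alpha:\alpha\in\mathcal I\}$, restricted to $|x|\le1/2$. Choose the polynomial so that
$$\sigma_{|\alpha|,d}\,Ra^{|\alpha|}\int\varsigma p_{\alpha,d}\,d\mu=g_\alpha\qquad(\alpha\in\mathcal I).$$
After division by the prefactors, which diverge, the matrix of this linear system converges to an invertible Gram matrix. Since $\mu_0$ is feasible, the correction is $o_\eta(1)$.

Let $\tilde\rho_{x,\varsigma}$ be given by Lemma 5 with $u=\varsigma u_0\sqrt{1-2\eta-|x|^2}$. Define
$$\Lambda(w(x,\omega))=\sum_\varsigma\frac{\varsigma\,\varrho(x,\varsigma)\,\tilde\rho_{x,\varsigma}(\omega)}{\pi(x)},\qquad \theta_j=\frac Rm\Lambda(w_j).$$
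By (6) and Lemma 5(a), $\mathbb E\Lambda(w_1)^2\le e^{(1-\eta/2)L}$ for large $d$. Hence $\mathbb E\|\theta\|_2^2\le e^{-\eta L/2}$.

Given the data, the $\theta_j\sigma_{w_j}$ are i.i.d. The second moment bound shows that $\|\theta\|_1/R$ is within $o_P(1)$ of its conditional mean, and the same holds for $f_\theta$ in $\|\cdot\|_n$. Lemma 5(b) and (c) now give $\|\theta\|_1/R\le\int d\mu_0+o_\eta(1)$ and, in $\|\cdot\|_n$,
$$f_\theta=R\int\varsigma\,\bar\sigma_x\,d\mu+u_0\sigma_*\mathsf c_0\frac{y-f_0}S+o_\eta(1),\qquad \bar\sigma_x=\int\sigma_{w(x,\omega)}\,d\omega.$$

The first term is a deterministic function of $\xi$. By (14), its part of degree at most $k$ is $f_0+o_\eta(1)$, and its part in each fixed higher degree tends to zero. By (5), $R^2\|\Pi_{>M}\bar\sigma_x\|^2\le CR^2a^M\to0$ for $M>2k$. So this term equals $f_0+o_\eta(1)$ in $\|\cdot\|$, and hence in $\|\cdot\|_n$. We obtain
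$$\|y-f_\theta\|_n=(S-\sigma_*\mathsf c_0)_++o_\eta(1).$$
For small $\eta$, w.h.p. $F(\theta)\le\mathcal P(\mu_0)+\gamma/2$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: the residual and the active set.* Expanding the square gives
$$F(\theta)=\tfrac12\|y-\Psi-f_\theta\|_n^2+\big(\langle\Psi,y\rangle_n-\tfrac12\|\Psi\|_n^2\big)-\langle\Psi,f_\theta\rangle_n+\lambda\|\theta\|_1/R.$$
The bracket tends to $P$, and $F(\hat\theta)\le P+o_P(1)$ by Theorem 2.

Choose a bounded $\varphi(\xi,\epsilon)$ with $\|\varphi\|\le1$ and $\|\varphi-\Psi/t\|\le\eta^3$ for large $d$, and define $\Xi_j$ as in Lemma 3. Lemmas 2 and 3(c) give, w.h.p.,
$$\tfrac12\|y-\Psi-f_{\hat\theta}\|_n^2+\frac{\sigma_*t}R\sum_j|\hat\theta_j|\big(\nu(x_j)-|\Xi_j|\big)\le C\eta^3.$$
Apply Lemma 3(a) with $\eta^3$ in place of $\eta$. By Cauchy–Schwarz, the negative summands contribute at most $C\eta^3$ in absolute value to the left side. Since $\eta$ is arbitrary, the first claim follows. Moreover, for small $\eta$, w.h.p.
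$$\|\hat\theta_{A^c}\|_1\le\eta R,\qquad A=\{j:|\Xi_j|\ge\nu(x_j)-\eta\}.\tag{19}$$

*Step 2: a larger pool.* Draw $m'=m\lceil e^L\rceil$ neurons, and let ours be a uniformly random subset $\mathcal S$ of size $m$. Put $p=m/m'\le e^{-L}$. A fixed set of $N$ indices lies in $\mathcal S$ with probability at most $p^N$.

Extend the definition of $A$ to the whole pool, and condition on the pool and the data. By Lemmas 1 and 3(b), we may assume that Lemma 1 holds for the pool and that $p|A|\le ne^{3\eta L}$.

It suffices to treat small $\delta$. Put $s=\lceil\delta R^2\rceil$. Every $2s$-sparse $\theta$ has $\|\theta\|_1/R\le\sqrt{3\delta}\,\|\theta\|_2$, so Lemma 1 gives
$$\|\theta\|_2\le C\|f_\theta\|_n.\tag{20}$$
Let $\Delta=c_1\gamma^2/R$ with $c_1$ a small constant. Let $\mathcal U$ be the set of $u\in\Delta\mathbb Z^{m'}$ with $\|u\|_1\le4KR$ and $\|u_{A^c}\|_1\le4\eta R$. Apply (11) to $u/\Delta$, with $b_j=e^{-4\eta L}$ on $A$ and $b_j=e^{-2L}$ elsewhere. This gives
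$$\sum_{u\in\mathcal U}p^{|\operatorname{supp}u|}\le\exp\big(C\eta n/\gamma^2+o(n)\big).\tag{21}$$

*Step 3: completions.* Call a set $E$ of $s$ indices, disjoint from $\operatorname{supp}u$, a *completion* of $u$ if some $\theta$ supported on $E$ satisfies
$$\min_{j\in E}|\theta_j|>\delta/R,\qquad \|y-\Psi-f_u-f_\theta\|_n\le\gamma.$$
If $E$ and $E'$ both complete $u$, then (20) gives $|E\setminus E'|\,\delta^2/R^2\le C\gamma^2$. Fix $\gamma=\gamma(\delta)$ so small that this forces $|E\cap E'|\ge s/2$.

So every completion of $u$ contains at least half of one fixed completion. The probability that $\mathcal S$ contains both $\operatorname{supp}u$ and a completion of $u$ is therefore at most $2^sp^{|\operatorname{supp}u|+s/2}$. By (21), the probability that this happens for some $u\in\mathcal U$ is at most
$$\exp\big(C\eta n/\gamma^2-\delta n/4+o(n)\big),$$
which tends to zero for small $\eta$.

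Suppose that $\hat\theta$ is not $\delta$-delocalized. Choose a set $E$ of $s$ large coordinates, and round $\hat\theta_{E^c}$ to $\Delta\mathbb Z^{m'}$. By (10), (19) and Markov's inequality, some outcome $u$ lies in $\mathcal U$ and has rounding error at most $\gamma/2$ in $\|\cdot\|_n$. By Step 1, $E$ completes $u$. Both $E$ and $\operatorname{supp}u$ lie in $\mathcal S$, and we have shown that this has vanishing probability. ∎

## Appendix E: Proof of Theorem 4

**Lemma 6.** *For every $\gamma>0$ there is $M$ such that the following holds for all small $\delta$. W.h.p. there is a set $\mathcal H$ of polynomials of degree at most $M$, depending only on $W$, with $\log|\mathcal H|\le C_\gamma\sqrt\delta\,n$. For every $\delta$-delocalized $\theta\in\Theta$, the function $f_\theta$ is within $6\gamma$ of $\mathcal H$ in $\|\cdot\|$.*

*Proof.* By (12), choose $M$ so that $\|\Pi_{>M}f_\theta\|\le\gamma$ on $\Theta$. Constants below may depend on $\gamma$. The functions $\Pi_{\le\ell}f_\theta$ lie in a bounded ball of dimension $o(n)$, which has a $\gamma$-net of size $e^{o(n)}$. It remains to cover $\sum_j\theta_j\Phi(w_j)$, where
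$$\Phi(w)=\sum_{\ell<j\le M}\Pi_j\sigma_w.$$

The coordinates larger than $\delta/R$ have $\ell_1$ norm at most $K\sqrt\delta R$. Round them with $\Delta=\gamma^2/R$. By (10) and (11), their contribution has a $\gamma$-net of size $e^{C\sqrt\delta\,n}$.

The remaining part of $\theta$ is a convex combination of vectors $(\delta/R)u$, where $u\in\{0,\pm1\}^m$ has at most $s=\lceil KR^2/\delta\rceil$ nonzero entries. We treat these in three steps.

*Step 1: second order concentration.* We have $\Phi(w)(z)=\phi(w\cdot z)$ for a polynomial $\phi$ with bounded coefficients. In the space of polynomials of degree at most $M$, let $\mathcal B$ be the $L^2$ unit ball. Let $\mathcal D$ be the absolutely convex hull of the functions
$$\phi^{(i)}(w\cdot z)\,(v\cdot z)^i,\qquad |w|,|v|\le1,\quad i=0,1,2.$$
These are bounded in $L^2$ and $C$-Lipschitz in $(w,v)$. By the Sudakov–Fernique inequality, $\mathcal D$ has Gaussian width at most $C\sqrt d$. Put
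$$\mathcal K=\sqrt{L/d^{\ell+1}}\ \mathcal B+(L/d)\,\mathcal D,$$
and let $h_{\mathcal D}$ and $h_{\mathcal K}$ denote support functions.

For a polynomial $T\ne0$ in this space, let $G(w)=\langle T,\Phi(w)\rangle$. By (4), $G$ has mean zero on the sphere, and
$$\mathbb E|\nabla_SG|^2=\sum_{\ell<j\le M}\frac{j(j+d-2)\sigma_{j,d}^2}{N_j}\|\Pi_jT\|^2\le Cd^{-\ell}\|T\|^2.$$
The first two derivatives of $G$ are bounded by $h_{\mathcal D}(T)$ on the unit ball. So $|\nabla_SG|$ is $Ch_{\mathcal D}(T)$-Lipschitz. Applying (7) to $G$ and then to $|\nabla_SG|$ gives, for $p\ge L$,
$$\|G\|_{L^p}\le C\Big(\sqrt{p/d^{\ell+1}}\,\|T\|+\frac pd\,h_{\mathcal D}(T)\Big)\le C\frac pL\,h_{\mathcal K}(T).$$
Put $Y_T(w)=G(w)/h_{\mathcal K}(T)$ and $Y_0=0$. Markov's inequality gives $\mathbb P(|Y_T|>Cb)\le e^{-bL}$ for $b\ge1$. Hence
$$\mathbb Ee^{cL|Y_T|}\le e^L.\tag{22}$$

*Step 2: a greedy decomposition.* Fix $u$. List its signs and neurons in index order as $(\varsigma_i,w_{(i)})$. Let $k(T)\in\mathcal K$ be a measurable choice of a point attaining $h_{\mathcal K}(T)$. Define $T_0=0$ and
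$$k_i=\varsigma_iY_{T_{i-1}}(w_{(i)})\,k(T_{i-1}),\qquad T_i=T_{i-1}+\varsigma_i\Phi(w_{(i)})-k_i.$$
By construction, $T_i-T_{i-1}$ is orthogonal to $T_{i-1}$. Since $\Phi(w)\in\mathcal D\subset C\mathcal B$, we have $|Y_T|\le\min\{C\sqrt{d^{\ell+1}/L},\,d/L\}$, and so $\|k_i\|\le C$. It follows that $\|T_i\|^2\le Cs$.

The neuron $w_{(i)}$ is independent of $T_{i-1}$. By (22), $\sum_i|Y_{T_{i-1}}(w_{(i)})|\le5s/c$ except with probability $e^{-4Ls}$. By (11), there are at most $e^{3Ls}$ choices of $u$. So w.h.p., for all of them,
$$\frac\delta R\sum_ju_j\Phi(w_j)\in C\sqrt\delta\,\mathcal B+CR\,\mathcal K=\big(C\sqrt\delta+o(1)\big)\mathcal B+\frac{CRL}d\,\mathcal D,$$
where we used $n\ll d^{\ell+1}$. The right side is convex, so it also contains all convex combinations.

*Step 3: covering.* The last set in this sum has Gaussian width $O(\sqrt{nL/d})=o(\sqrt n)$. By Sudakov's minoration, it has a $\gamma$-net of size $e^{o(n)}$. Take $\delta$ so small that $C\sqrt\delta<\gamma$, and let $\mathcal H$ be the sum of the three nets. ∎

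*Proof of Theorem 4.* Fix a small $\gamma$, condition on $W$, and take $\mathcal H$ from Lemma 6. Testing against $y_0$, Lemma 2 gives $\|y-f_\theta\|\ge s_0-o_P(1)$ on $\Theta$. We may therefore discard every $h\in\mathcal H$ with $\|h\|>K+1$ or $\|y-h\|<s_0/2$.

By the $L^4$ bound for polynomials, the squares of the functions $(y-h)/\|y-h\|$ are uniformly integrable. Clipping at a level $B=B(\gamma)$ gives functions $\varphi_h$ within $\gamma$ of them, with $\|\varphi_h\|\le1$. The level $B$ does not depend on $\delta$.

Fix $h$, and put $X_\theta=\varphi_hf_\theta$ and $B'=B^2K^2/\gamma$. Replacing $X_\theta$ by $X_\theta\wedge B'$ lowers its mean by at most $\gamma$. The same holds for its sample mean when $\|f_\theta\|_n\le K$. For $b\in\gamma\mathbb N\cap[0,K+1]$, let
$$Z_b=\sup\big\{(\mathbb E_n-\mathbb E)[X_\theta\wedge B']:\ \theta\in\Theta,\ \mathsf c(\theta)\le b\big\}.$$
By (9) and Lemma 3(a) and (c), $\mathbb EZ_b\le\sigma_*b+C\gamma$. By (8), except with probability $e^{-c(\gamma)n}$,
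$$\langle\varphi_h,f_\theta\rangle_n\le\langle\varphi_h,f_\theta\rangle+\sigma_*\mathsf c(\theta)+C\gamma$$
for all $\theta\in\Theta$ with $\|f_\theta\|_n\le K$.

Clip $y$ at a fixed level so that the error is at most $\gamma$ in $\|\cdot\|$ and, w.h.p., in $\|\cdot\|_n$. On this event, which does not depend on $h$, Hoeffding's inequality gives
$$\|\varphi_h\|_n\le1+\gamma,\qquad \langle\varphi_h,y\rangle_n\ge\langle\varphi_h,y\rangle-C\gamma,$$
again except with probability $e^{-c(\gamma)n}$.

Now choose $\delta$ so small that a union bound over $\mathcal H$ applies. By Theorem 3, w.h.p. some $h\in\mathcal H$ is within $6\gamma$ of $f_{\hat\theta}$. For this $h$,
$$(1+\gamma)\|y-f_{\hat\theta}\|_n\ge\langle\varphi_h,y-f_{\hat\theta}\rangle_n\ge\|y-f_{\hat\theta}\|-\sigma_*\mathsf c(\hat\theta)-C\gamma.$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

## Appendix F: Proof of Theorem 5

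Write $f=f_{\hat\theta}$ and $S=\|y-f\|$. We use, in order, Theorem 2, the inequality $b^2/2\ge tb-t^2/2$, Theorem 4 and Lemma 2:
$$\begin{aligned}
P+o_P(1)\ge F(\hat\theta)&\ge t\|y-f\|_n-t^2/2+\lambda\|\hat\theta\|_1/R\\
&\ge tS-t^2/2+\langle\Psi,f\rangle+\bar D(\hat\theta)-o_P(1)\\
&=P+\big(tS-\langle\Psi,y-f\rangle\big)+\bar D(\hat\theta)-o_P(1).
\end{aligned}$$
Since $\|\Psi\|\to t$, the bracket is at least $-o_P(1)$ by Cauchy–Schwarz. So is $\bar D(\hat\theta)$. Hence both tend to zero, and $F(\hat\theta)\to P$. Part 3 follows from $\bar D(\hat\theta)\to0$, from (15), and from the continuity of $D$.

The vanishing of the bracket gives $\|y-f-(S/t)\Psi\|\to0$. Taking the inner product with $y_0$ and using Lemma 2 gives
$$s_0^2-(S/t)\,\hat\tau s_0\to0.$$
Since $S$ is bounded and $s_0>0$, we get $\hat\tau>0$ and $S\to s_0t/\hat\tau$. This is the stated limit of $\mathcal E_{gen}$. It also shows that $f$ converges to $y-(s_0/\hat\tau)\Psi=f_\infty$. The limit of $\mathcal E_{train}$ follows from Theorem 3. ∎

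## Appendix G: Example Case: Single-Index Targets

*Proof of Corollary 1.* We have $\Gamma(1)\ge1/2$, because $|x|^k/2\le1-\sqrt{1-x^2}$ on $[-1,1]$. By symmetry, assume $g_k>0$, so that $\hat v\ge0$.

The feasible set lies in the disc of radius $\lambda/\sigma_*$. The projection of $(g_k,s_0)$ onto this disc is a positive multiple $V_0$ of $(g_k,s_0)$. By (3), $\mathcal N(g_k,s_0)=\sigma_*S_0$ exactly when $\kappa\le\kappa_c$. In that case $V_0$ is feasible, so $\hat v/\hat\tau=g_k/s_0$. This proves part 1.

Now let $\kappa>\kappa_c$ and $\lambda\le\sigma_*S_0$, so that $V_0$ is infeasible. If $\hat v/\hat\tau>g_k/s_0$, rotating $(\hat v,\hat\tau)$ towards $(g_k,s_0)$ preserves (3) and reduces the distance. This is impossible.

If $\hat v/\hat\tau=g_k/s_0$, then $t<\lambda/\sigma_*\le S_0$. By (1), the constraint is convex in the coordinates $(v,t')$, and it holds at $(0,\lambda/\sigma_*)$. A step of size $\delta$ towards that point increases $t'$ by a positive multiple of $\delta$. It creates an angle $\phi=O(\delta)$ with $(g_k,s_0)$. The squared distance $S_0^2+t'^2-2S_0t'\cos\phi$ then decreases for small $\delta$, which is again impossible. Thus $\hat v/\hat\tau<g_k/s_0$, proving part 2.

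As $\kappa\to\infty$, the feasible sets decrease to $\{0\}\times[-\lambda/\sigma_*,\lambda/\sigma_*]$. Hence $(\hat v,\hat\tau)\to(0,\min\{s_0,\lambda/\sigma_*\})$, which proves part 3. ∎

*Values of $\Gamma$.* By symmetrization, $Q$ may be taken to have the parity of $k$. For $u=1$ it must vanish to second order at $0$, so $Q=cx^k$ when $k\in\{2,3\}$. With $b=\sqrt{1-x^2}$,
$$\Gamma(1)=\inf_{0\le b<1}\frac{1-b}{(1-b^2)^{k/2}}.$$
This equals $1/2$ for $k=2$. It equals $4/(3\sqrt3)$ for $k=3$, where it is attained at $b=1/2$.

For $k=2$ and $\sigma_0\ne0$, the best constant term is the smallest admissible one, namely $-(1-u)$. The remaining condition is $c(1-b^2)+ub\le2-u$ for $b\in[0,1]$. For $c\ge1/2$ this reads $c+u^2/(4c)\le2-u$, whose largest solution is $c=(1+\sqrt{1-u})^2/2$.

Finally, ReLU has $\sigma_0^2=1/(2\pi)$, $\sigma_1^2=1/4$, $\sigma_2^2=1/(4\pi)$ and $\sum_j\sigma_j^2=1/2$. For $k=2$ we have $\ell=1$, so $\sigma_*^2/\sigma_2^2=\pi-2$. This gives the threshold stated in Section 5.
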